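# Dual equilibrium problems: how many proximal subproblems with a quasi distance are needed to reach an equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an equilibrium problem in $\mathbf R^n$ whose bifunction is upper semicontinuous in its first argument and whose dual problem has a solution. In the partial proximal method with a quasi distance, the $n_1$ regularized variables are known to converge when the primal and dual solution sets coincide. They may fail to converge otherwise. We keep the subproblems of that method and still assume them solvable, but we center each one at a median of the remaining candidates for a dual solution. For a quasi distance equivalent to the Euclidean distance we prove two results. i) The regularized variables converge and every limit point of the iterates is a solution. This needs no convexity, monotonicity or equality of the solution sets, and the errors need only tend to zero. ii) If the subproblems are solved accurately enough, $O(n_1\varepsilon^{-1}\ln\varepsilon^{-1})$ of them give an $\varepsilon$-solution, compared with $O(\varepsilon^{-2})$ for the original method. For $n_1\ge16$ this order is optimal, in the worst case over problems and quasi distances, among deterministic methods that learn about the bifunction only through solutions of these subproblems.

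## 1 Introduction

Optimization problems, Nash games and variational inequalities can all be written as an equilibrium problem $EP(f,C)$; see Blum and Oettli (1994). Given a nonempty closed set $C\subset\mathbf R^n$ and $f:C\times C\to\mathbf R$, it reads:

$$\text{Find } u^*\in C\quad\text{such that}\quad f(u^*,u)\ge0\quad\forall\,u\in C.\tag{1}$$

Its dual, or Minty, problem is:

$$\text{Find } u^*\in C\quad\text{such that}\quad f(u,u^*)\le0\quad\forall\,u\in C.\tag{2}$$

Their solution sets are written $S(f,C)$ and $S^d(f,C)$.

Moudafi (1999) carried the proximal point method of Martinet (1970) and Rockafellar (1976) over to (1). Konnov (2006) studied a partial version, in which $u=(x,y)\in\mathbf R^{n_1}\times\mathbf R^{n_2}$ and only $x$ is regularized. Garcia Moreno, Oliveira and Soubeyran (2013) replaced the Euclidean distance by a quasi distance $q$, which models a nonsymmetric cost of change. Their subproblem with center $a$ and parameter $\lambda>0$ has the solution set

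$$C(a,\lambda)=\Big\{v=(\tilde x,\tilde y)\in C:\ f(v,u)+\frac\lambda2\big(q^2(a,x)-q^2(\tilde x,x)-q^2(a,\tilde x)\big)\ge0\ \ \forall\,u=(x,y)\in C\Big\}.\tag{3}$$

Let $X$ be the closure of the projection of $C$ on $\mathbf R^{n_1}$, and let $Y_C$ be the projection of $C$ on $\mathbf R^{n_2}$. They take $C$ convex and assume:

**P1.** $f$ vanishes on the diagonal;

**P2.** each $f(v,\cdot)$ is pseudoconvex and lower semicontinuous;

**P3.** each $f(\cdot,u)$ is upper semicontinuous along segments;

**P4.** $S^d(f,C)\ne\emptyset$;

**P5.** $\alpha\|x-x'\|\le q(x,x')\le\beta\|x-x'\|$ on $X\times X$, for some $\alpha,\beta>0$.

Their iterate $u^{k+1}=(x^{k+1},y^{k+1})$ approximates a point of $C(x^k,\lambda_k)$, with summable errors and $0<\lambda'\le\lambda_k\le\lambda''$. Their main result, Theorem 3.1, supposes also that $Y_C$ is bounded and that the subproblems are solvable. It asserts that limit points exist and solve (1), and that $\{x^k\}$ converges if

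$$S(f,C)=S^d(f,C).\tag{4}$$

Condition (4) cannot be deleted for their method, and the exponent in the bound $O(\varepsilon^{-2})$ implicit in their proof cannot be lowered (Example 2.1). We remove both limitations by changing the center of the subproblem. We still assume that the subproblems are solvable. We also state P3 and the error rule in the form that the limit argument requires (Remark 2.1). The results are as follows.

- Theorem 3.1 gives convergence of $\{x^k\}$ without (4), P1, P2, convexity of $C$, summability of the errors or a lower bound on $\lambda_k$. A topological condition replaces P5.
- Under P5 and an explicit tolerance rule, the same theorem gives an $\varepsilon$-solution after $O(n_1\varepsilon^{-1}\ln\varepsilon^{-1})$ subproblems.
- Theorem 4.1 gives a matching worst-case lower bound in dimension at least $16$, for deterministic methods that see only solutions of subproblems. It holds even under P1–P5 and (4).

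We now describe the closest earlier work. Evens et al. (2023) and Alcantara (2026) analyze degenerate proximal methods with Hilbertian regularization under weak Minty conditions. In the absence of growth conditions, they obtain a best residual of order $k^{-1/2}$, and convergence when the Minty-type inequality holds at every solution. The proximal methods of Khatibzadeh and Mohebbi (2021), Bento et al. (2022) and Després and Pischke (2026) work in Hadamard spaces or manifolds and assume pseudomonotonicity.

For convex data in Euclidean or Hilbert spaces, convergence under P4 without (4) is known for methods that project onto intersections of convex cuts; see Ye and He (2015), Dinh and Kim (2016), Strodiot et al. (2016) and Burachik and Díaz Millán (2020). For Lipschitz variational inequalities, Anagnostides et al. (2025) obtain a complexity polynomial in $n$ and $\ln\varepsilon^{-1}$ by the ellipsoid method. We do not improve that bound in its setting. With a quasi distance, however, the cuts given by (3) are not convex, and Theorem 4.1 shows that a logarithmic bound is impossible in our model.

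From Anagnostides et al. we take the plan of searching for a dual solution with strict cuts until a primal solution appears. Querying a median of the remaining candidates is the idea of Emamjomeh-Zadeh et al. (2016) for search in graphs. Candidates are eliminated in related ways, for fixed points in normed spaces, by Chen et al. (2024), Haslebacher et al. (2025) and the preprint arXiv:2612.42286. To our knowledge, the estimate for the cuts given by (3), the backtracking rule that forces convergence, and the lower bound are new.

Section 2 collects the preliminary facts. Section 3 states the method and proves its convergence, first on partially bounded sets and then on unbounded ones. Section 4 states the lower bound and Section 5 concludes. The construction behind the lower bound is in the appendix.

## 2 Preliminary Results

**Definition 2.1.** *A quasi distance on $X$ is a function $q:X\times X\to\mathbf R_+$ such that $q(x,x'')\le q(x,x')+q(x',x'')$, and $q(x,x')=q(x',x)=0$ if and only if $x=x'$.*

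The function $d(x,x')=\max\{q(x,x'),q(x',x)\}$ is a distance, and $q$ is $1$-Lipschitz for $d$ in each argument. We put $B(c,s)=\{x\in X:d(c,x)\le s\}$. Besides P4, we use:

**P3′.** Each $f(\cdot,u)$ is upper semicontinuous on $C$.

**P5′.** $q$ is continuous on $X\times X$, $q(x,x')>0$ for $x\ne x'$, and each set $\{x\in X:q(x,c)\le s\}$ is bounded.

P5 implies P5′. Under P5′ the sets $\{x\in X:q(x,c)\le s\}$ and $B(c,s)$ are compact.

**Lemma 2.1.** *Under P5′, the conditions $q(x^k,\bar x)\to0$, $\ x^k\to\bar x$ and $d(x^k,\bar x)\to0$ are equivalent in $X$.*

*Proof.* If the first holds, the sequence is bounded and each limit point $x$ satisfies $q(x,\bar x)=0$, so $x=\bar x$. The second implies the third by continuity, and the third implies the first. ■

**Definition 2.2.** *A point $v=(\tilde x,\tilde y)\in C$ is an $\varepsilon$-solution of $EP(f,C)$ if $f(v,u)+\varepsilon\,q(\tilde x,x)\ge0$ for all $u=(x,y)\in C$.*

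For a variational inequality with operator $F$, convex $C$, $n_2=0$ and Euclidean $q$, this is the usual condition $\operatorname{dist}(0,F(v)+N_C(v))\le\varepsilon$.

The next two inequalities come from the proof of Theorem 3.1 of Garcia Moreno et al. (2013).

**Lemma 2.2.** *Let $v=(\tilde x,\tilde y)\in C(a,\lambda)$ and $u^*=(x^*,y^*)\in S^d(f,C)$. Then*

$$q^2(\tilde x,x^*)+q^2(a,\tilde x)\le q^2(a,x^*),\tag{5}$$

$$f(v,u)+\lambda\,q(a,\tilde x)\,q(\tilde x,x)\ge0\qquad\forall\,u=(x,y)\in C.\tag{6}$$

*Proof.* For (5), take $u=u^*$ in (3). For (6), insert $q(a,x)\le q(a,\tilde x)+q(\tilde x,x)$ in (3). ■

For the exact method with center $x^k$, (5) gives $\sum_kq^2(x^k,x^{k+1})\le q^2(x^0,x^*)$. By (6), an $\varepsilon$-solution then appears within $O(\varepsilon^{-2})$ steps.

**Example 2.1.** Identify $C=\mathbf R^2$ with $\mathbf C$. Take $n_2=0$, $\lambda_k=1$, Euclidean $q$, an integer $p\ge2$, and

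$$f(v,u)=\langle F(v),u-v\rangle,\qquad F(v)=(|v|^2-1)^p\,\mathrm iv.$$

Then P1–P5 hold, with $0\in S^d(f,C)$. Put $e_k=|x^k|^2-1$ and let $e_0>0$. The exact method with center $x^k$ reads $x^k=(1+\mathrm ie_{k+1}^p)x^{k+1}$, so

$$1+e_k=(1+e_{k+1})(1+e_{k+1}^{2p}).$$

The right side is at most $1$ for $e_{k+1}\in[-1,0]$. Hence $e_k$ is positive, it decreases to $0$, and $e_{k+1}^{1-2p}-e_k^{1-2p}\to2p-1$. Thus $|F(x^k)|$ and the angle of rotation $\arctan e_k^p$ both have order $k^{-p/(2p-1)}$.

These angles tend to zero and are not summable, so every point of the unit circle is a limit point. Moreover, the number of steps needed for an $\varepsilon$-solution has order $\varepsilon^{-2+1/p}$.

**Remark 2.1.** Two adjustments are needed in the theorem of Garcia Moreno et al. itself. First, their error rule leaves $y^{k+1}$ free, so we also require $y^{k+1}$ to approximate the exact solution.

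Second, their passage to the limit uses P3′, and P3 is not enough. In the setting of Example 2.1, let $x^k=\prod_{j>k}(1+\mathrm i2^{-j})$. Put $f(v,u)=\langle\mathrm iv,u-v\rangle$, except at $v=x^k$, where we put

$$f(x^k,u)=\max\{\langle\mathrm ix^k,u-x^k\rangle,\ 2^{-k}\langle\mathrm ix^k,u-x^k\rangle\}.$$

Since $x^k=1+\mathrm i2^{-k}-4^{-k}/3+O(8^{-k})$, each segment contains finitely many $x^k$. So P1–P5 hold, and $x^k\in C(x^{k-1},1)$. Yet $x^k\to1\notin S(f,C)$.

## 3 The method and its convergence

In this section P4 and P5′ are in force, and we fix $u^*=(x^*,y^*)\in S^d(f,C)$. For $c\in X$ and $s,\delta>0$, fix a maximal subset $Z(c,s,\delta)$ of $B(c,s)$ whose points are at mutual $d$-distance greater than $\delta$. It is finite, and every point of $B(c,s)$ is within $\delta$ of it.

The method stores three objects:

- a function $\varphi_k$, which is positive at points known to be incompatible with (5);
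- a target step length $\eta$;
- a finite list of pairs $(c,s)$, the last of which is called *active*.

Choose $x^0\in X$, $R_0>0$, parameters $0<\lambda_k\le\lambda''$ and errors $\epsilon_k\ge0$ with $\epsilon_k\to0$. Start with $\varphi_0=0$, $\eta=R_0$ and the single pair $(x^0,R_0)$. Iteration $k=0,1,\dots$ has four steps.

**Step 1.** For the active pair $(c,s)$, put

$$\delta=\frac{\eta^2}{48s},\qquad Z_k=\{z\in Z(c,s,\delta):\varphi_k(z)\le4\delta\}.\tag{7}$$

If $Z_k=\emptyset$, delete the pair, insert $(x^0,2s)$ if the list has become empty, and repeat Step 1. Denote the final values by $c^k,s_k,\eta_k,\delta_k$.

**Step 2.** Choose a median

$$a^k\in\operatorname*{arg\,min}_{a\in X}\ \sum_{z\in Z_k}q(a,z).\tag{8}$$

**Step 3.** Find $u^{k+1}=(x^{k+1},y^{k+1})\in C$ such that, for some $v^{k+1}=(\tilde x^{k+1},\tilde y^{k+1})\in C(a^k,\lambda_k)$,

$$d(x^{k+1},\tilde x^{k+1})\le\epsilon_{k+1},\qquad\|y^{k+1}-\tilde y^{k+1}\|\le\epsilon_{k+1}.\tag{9}$$

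Put $r_k=q(a^k,x^{k+1})$ and

$$\varphi_{k+1}(x)=\max\Big\{\varphi_k(x),\ \sqrt{q^2(x^{k+1},x)+r_k^2}-q(a^k,x)-2\epsilon_{k+1}\Big\}.\tag{10}$$

**Step 4.** Put $e_k=4\delta_k+2\epsilon_{k+1}$. Call the iteration *short* if

$$r_k^2\le4e_k(3s_k+e_k),\tag{11}$$

and *long* otherwise. If it is short, append $(z,s_k/2)$ to the list for some $z\in Z_k$, and halve $\eta$.

The bifunction enters only in Step 3. The minimum in (8) exists by P5′. The inequality $\eta\le s$ holds initially and is preserved by every operation. Comparing $a^k$ with $c^k$ in (8) gives a point $z'\in Z_k$ with $q(a^k,z')\le s_k$. Hence

$$q(a^k,c^k)\le2s_k,\qquad q(a^k,z)\le3s_k\quad\forall\,z\in Z_k.\tag{12}$$

We write $R=\max\{R_0,d(x^0,x^*)\}$, and $\kappa=\beta/\alpha$ when P5 holds. In the following three lemmas the subproblems met by the method are assumed solvable.

**Lemma 3.1.** *The functions $\varphi_k$ are nonnegative, nondecreasing in $k$ and $2$-Lipschitz for $d$, and $\varphi_k(x^*)=0$. Step 1 terminates, the first pair of the list is replaced finitely often, and all radii are at most $2R$.*

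*Proof.* The first three properties follow from (10). By (9), the triangle inequality in $\mathbf R^2$ and (5),

$$\sqrt{q^2(x^{k+1},x^*)+r_k^2}\le\sqrt{q^2(\tilde x^{k+1},x^*)+q^2(a^k,\tilde x^{k+1})}+2\epsilon_{k+1}\le q(a^k,x^*)+2\epsilon_{k+1}.$$

So $\varphi_k(x^*)=0$ for all $k$. If $x^*\in B(c,s)$, some $z\in Z(c,s,\delta)$ has $\varphi_k(z)\le2\delta$, and the pair is not deleted. Thus the first pair $(x^0,s)$ is replaced only when $s<d(x^0,x^*)$. The remaining assertions follow. ■

**Lemma 3.2.** *Suppose that iteration $k$ is long, and let $Z'=\{z\in Z_k:\varphi_{k+1}(z)\le4\delta_k\}$. Then $Z'\ne Z_k$. Under P5,*

$$\Big(1+\frac{\eta_k}{16\kappa s_k}\Big)|Z'|\le|Z_k|.$$

*Proof.* We may assume $Z'\ne\emptyset$. Drop the index $k$ and write $b=x^{k+1}$. For $z\in Z'$ put $t=q(a,z)+e$. By (10) and (12),

$$q^2(b,z)+r^2\le t^2,\qquad0<t\le3s+e.$$

Since (11) fails, $4e(3s+e)<r^2\le(3s+e)^2$, so $e<s$. Also $r^2>12es\ge48\delta s=\eta^2$. From $q(b,z)\le t-r^2/(2t)$ we obtain

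$$q(a,z)-q(b,z)\ge\frac{r^2}{2(3s+e)}-e\ge\frac{r^2}{4(3s+e)}\ge\frac{r^2}{16s}>0.$$

By (8), the sum of $q(a,z)-q(b,z)$ over $Z_k$ is nonpositive. Hence $Z'\ne Z_k$.

Under P5 every term of that sum is at least $-q(b,a)\ge-\kappa r$. Therefore

$$|Z'|\,\frac{r^2}{16s}\le(|Z_k|-|Z'|)\,\kappa r,$$

and $r>\eta$ gives the estimate. ■

A *stage* is a maximal run of consecutive iterations between which the list does not change. Within a stage $Z_{k+1}=Z'$. By Lemma 3.2, every stage is finite. It ends when a pair is appended or deleted.

**Lemma 3.3.** *We have $s_k\to0$, and there is $\bar x\in X$ such that $\sup\{d(z,\bar x):z\in B(c^k,s_k)\}\to0$. All the balls $B(c^k,s_k)$ lie in $B(x^0,4R)$.*

*Proof.* Call a pair a *child* of the pair that was active when it was appended. By induction, the balls of all descendants of $(c,s)$ lie in $B(c,2s)$. With Lemma 3.1, this proves the last assertion.

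We claim that an entry $(c,s)$ of the list has finitely many children. Suppose its child $(z,s/2)$ is deleted in iteration $k$, when the target is $\eta$. The value of $\delta$ for this child is $\eta^2/(24s)$, and $\varphi_k>4\delta$ on its net. The Lipschitz property gives

$$\varphi_k>\frac{\eta^2}{12s}\quad\text{on }B(z,s/2).$$

Any later child $(z',s/2)$ of $(c,s)$ has $z'\in Z_l$ for some $l\ge k$ with $s_l=s$. Then

$$\varphi_k(z')\le\varphi_l(z')\le\frac{\eta_l^2}{12s}\le\frac{\eta^2}{12s},$$

so $d(z,z')>s/2$. The centers of the children are thus separated points of the compact set $B(c,s)$, which proves the claim.

Now consider an entry that is never deleted. Whenever it is active, the stage ends by appending a child. Since it has finitely many children, its last child is never deleted.

Starting from the final value of the first pair, we get entries $(\hat c_i,\hat s_i)$, $i\ge0$, that are never deleted, each a child of the preceding one. The compact sets $B(\hat c_i,2\hat s_i)$ are nested and their radii tend to zero, so they have a single common point $\bar x$. For each $i$, every active pair is eventually $(\hat c_i,\hat s_i)$ or one of its descendants. The lemma follows. ■

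### 3.1 The method on partially bounded sets

Let $\omega(u^0)$ denote the set of limit points of $\{u^k\}$.

**Theorem 3.1.** *Assume P3′, P4 and P5′. Let $\{u^k\}$ be generated by Steps 1–4, where $C(a^k,\lambda_k)\ne\emptyset$ for each $k$. Then:*

1. *the sequences $\{x^k\}$, $\{\tilde x^k\}$ and $\{a^k\}$ converge to the same point $\bar x$;*

2. *$\omega(u^0)\subset S(f,C)$, and $\omega(u^0)\ne\emptyset$ if $Y_C$ is bounded; in particular, $\{u^k\}$ converges to a solution if $n_2=0$;*

3. *if P5 holds and $\epsilon_{k+1}\le\delta_k$ for all $k$, then for every $\varepsilon\in(0,\lambda''R_0]$ some $v^k$ with*
$$k\le1120\,\kappa\,n_1\,\frac{\lambda''R}{\varepsilon}\,\ln\frac{80\kappa\lambda''R}{\varepsilon}\tag{13}$$
*is an $\varepsilon$-solution of $EP(f,C)$.*

*Proof.* (1) Let $\bar x$ be given by Lemma 3.3. By (12),

$$q(a^k,\bar x)\le2s_k+d(c^k,\bar x)\to0.$$

Choose $z^k\in Z_k$. For fixed $i$ and $k\ge i$,

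$$\varphi_i(\bar x)\le\varphi_k(z^k)+2d(z^k,\bar x)\le\frac{s_k}{12}+2d(z^k,\bar x).$$

Letting $k\to\infty$ gives $\varphi_i(\bar x)=0$ for every $i$. Thus $\bar x$ satisfies all the cuts (10), although it need not come from a dual solution. In particular,

$$q(x^{k+1},\bar x)\le q(a^k,\bar x)+2\epsilon_{k+1}\to0.$$

By (9), also $q(\tilde x^{k+1},\bar x)\to0$. Lemma 2.1 now gives the assertion.

(2) By (1) and (9), $\|u^k-v^k\|\to0$. Let $\bar u\in\omega(u^0)$. Then $\bar u\in C$, and $\bar u$ is the limit of a subsequence of $\{v^k\}$. For each $u=(x,y)\in C$, (6) gives

$$f(v^{k+1},u)\ge-\lambda''q(a^k,\tilde x^{k+1})\,q(\tilde x^{k+1},x).$$

The right side tends to zero by (1), so P3′ yields $f(\bar u,u)\ge0$. If $Y_C$ is bounded, then $\{u^k\}$ is bounded and has limit points.

(3) In a short iteration, $e_k\le6\delta_k=\eta_k^2/(8s_k)\le s_k/8$. So (11) gives $r_k\le5\eta_k/4$, and

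$$q(a^k,\tilde x^{k+1})\le r_k+\delta_k\le2\eta_k.$$

By (6), $v^{k+1}$ is a $2\lambda''\eta_k$-solution. It remains to count iterations.

Consider a stage with radius $s$ and target $\eta$. Its net lies in a Euclidean ball of radius $s/\alpha$, and the points of the net are at Euclidean distance greater than $\delta/\beta$ from each other. Comparing volumes and using $\eta\le s\le2R$, we get

$$|Z(c,s,\delta)|\le\Big(1+\frac{96\kappa s^2}{\eta^2}\Big)^{n_1}\le\Big(\frac{20\kappa R}{\eta}\Big)^{2n_1}.$$

All iterations of the stage except possibly the last are long, and $Z_k\ne\emptyset$ in the last one. Since $\ln(1+\eta/(16\kappa s))\ge\eta/(17\kappa s)$, Lemma 3.2 bounds the length of the stage by

$$1+34\kappa n_1\frac s\eta\ln\frac{20\kappa R}{\eta}\le35\kappa n_1\frac s\eta\ln\frac{20\kappa R}{\eta}.$$

While $\eta$ keeps one value, the radius at least doubles from each stage to the next. The radii of these stages therefore sum to at most $4R$. So at most $140\kappa n_1(R/\eta)\ln(20\kappa R/\eta)$ iterations use this value, and the last of them is short. The earlier values are $2\eta,4\eta,\dots,R_0$, so including them at most doubles the bound.

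Let $\eta$ be the first value with $2\lambda''\eta\le\varepsilon$. Then $\eta>\varepsilon/(4\lambda'')$, and (13) follows. ■

We turn to the solvability of the subproblems. The next statement follows from a standard fixed point argument. The facts on nonpositive curvature that it uses are in Bridson and Haefliger (1999).

**Proposition 3.1.** *Let $n_2=0$, and let $q$ be the distance of a complete Riemannian metric of nonpositive sectional curvature on $\mathbf R^n$. Suppose that $C$ is geodesically convex, $f$ is continuous, each $f(v,\cdot)$ is geodesically convex, and P1 and P4 hold. Then $C(a,\lambda)\ne\emptyset$ for all $a\in C$ and $\lambda>0$.*

*Proof.* The set $D=B(a,q(a,x^*)+1)\subset C$ is compact and geodesically convex. Along any geodesic $\gamma:[0,1]\to C$, the function $h_v=f(v,\cdot)+\frac\lambda2q^2(a,\cdot)$ satisfies

$$h_v(\gamma_t)\le(1-t)h_v(\gamma_0)+t\,h_v(\gamma_1)-\frac\lambda2t(1-t)\,q^2(\gamma_0,\gamma_1).$$

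So $h_v$ has a unique minimizer on $D$, which depends continuously on $v$. The metric projection retracts $\mathbf R^n$ onto $D$. Brouwer's theorem therefore gives a point $v\in D$ that minimizes $h_v$ on $D$.

Take $\gamma_0=v$, $\gamma_1=u\in D$ and let $t\downarrow0$. This gives $h_v(u)\ge h_v(v)+\frac\lambda2q^2(v,u)$, which is the inequality in (3). With $u=x^*$ it yields $q(a,v)\le q(a,x^*)$. Hence $v$ is a local minimizer of $h_v$ on $C$, and by convexity a global one. The same argument now gives the inequality in (3) for all $u\in C$. ■

**Corollary 3.1.** *Under the hypotheses of Proposition 3.1, the method is well defined and $\{u^k\}$ converges to a solution. If $\epsilon_{k+1}\le\delta_k$ for all $k$, an $\varepsilon$-solution appears within $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ iterations, with a constant depending on the problem and the initial data.*

*Proof.* P5′ holds by completeness, so parts (1) and (2) of Theorem 3.1 apply. Part (3) uses P5 twice. The first use is the inequality $q(b,a)\le\kappa q(a,b)$, which holds here by symmetry. The second is the count of nets, all of which lie in $B(x^0,4R)$. On this compact set $q$ is equivalent to the Euclidean distance. ■

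### 3.2 The method on unbounded sets

When $Y_C$ is unbounded, we use the growth condition of Konnov (2006). We need it at one dual solution only.

**P6.** There are $u^*=(x^*,y^*)\in S^d(f,C)$ and $\sigma>0$ such that $f(u,u^*)\le-\sigma\|y-y^*\|^2$ for all $u=(x,y)\in C$.

The next result is the counterpart, without (4), of Theorem 3.2 of Garcia Moreno et al. (2013).

**Theorem 3.2.** *Assume P3′, P5′ and P6. Let $\{u^k\}$ be generated by Steps 1–4, where $C(a^k,\lambda_k)\ne\emptyset$ for each $k$. Then $u^k\to(\bar x,y^*)\in S(f,C)$.*

*Proof.* By P6, (6) and part (1) of Theorem 3.1,

$$\sigma\|\tilde y^{k+1}-y^*\|^2\le-f(v^{k+1},u^*)\le\lambda''q(a^k,\tilde x^{k+1})\,q(\tilde x^{k+1},x^*)\to0.$$

Hence $y^k\to y^*$ by (9). The limit is a solution by part (2) of Theorem 3.1. ■

## 4 Application: How many aspiration points are needed

In the behavioral reading of Garcia Moreno et al. (2013), $q$ is a cost of change, and a point of $C(a,\lambda)$ is an aspiration point relative to the reference point $a$. Their agent always takes the present position as the reference. Example 2.1 shows that such an agent may circle forever. Under the hypotheses of Theorem 3.1, an agent who takes the medians (8) as references settles down in the variables that are costly to change. We now ask whether some other choice of references is essentially faster.

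Let $n_2=0$. A *deterministic proximal method* knows $C$, $q$ and the bounds $0<\lambda'\le\lambda''$. At each call it chooses $a\in C$ and $\lambda\in[\lambda',\lambda'']$ as functions of the earlier answers, and it receives a point of $C(a,\lambda)$. As in the original method, this may be any point of that set. It receives no other information on $f$. After its last call it outputs a point of $C$.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge16$, $R>0$ and $0<\lambda'\le\lambda''$, and let $\lambda'R/\varepsilon$ exceed a threshold depending only on $n$. Then there are a compact convex set $C\subset\mathbf R^n$, a quasi distance $q$ and a finite family $\mathcal F$ of bifunctions such that:*

1. *P5 holds with $\alpha=1$ and $\beta=9$, and $q\le R$ on $C\times C$;*

2. *each $f\in\mathcal F$ is continuous, satisfies P1 and is convex in its second argument; $S(f,C)=S^d(f,C)$ is a single point; and $C(a,\lambda)\ne\emptyset$ for all $a\in C$, $\lambda\in[\lambda',\lambda'']$;*

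3. *for every deterministic proximal method making at most*
$$c_0\,n\,\frac{\lambda'R}{\varepsilon}\,\ln\frac{\lambda'R}{\varepsilon}$$
*calls, there are $f\in\mathcal F$ and admissible answers for which the output is not an $\varepsilon$-solution.*

The proof is in the appendix. On these problems, the method of Section 3 with $R_0=R$, $\lambda_k=\lambda'$ and exact subproblems satisfies (13) with $\kappa=9$ and $\lambda'$ in place of $\lambda''$. The two bounds therefore agree up to an absolute factor, in the dimension as well as in the accuracy.

## 5 Conclusions

When the subproblems are solvable, centering them at medians makes the regularized variables converge without equality of the primal and dual solution sets. Under P5 it also lowers the number of accurately solved subproblems from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}\ln\varepsilon^{-1}$. In the model of Section 4 and in dimension at least $16$, this order is optimal.

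Our bounds count subproblems only. Steps 1 and 2 involve only $q$ and $X$, but the nets have size exponential in $n_1$. We have not determined the optimal order in dimensions below $16$ or for randomized methods.

## A How a quasi distance can hide an equilibrium

We prove Theorem 4.1. The default answer to a call will move one place along a long cycle, in directions orthogonal to the possible solutions. The quasi distance is built so that this move approaches almost all possible solutions at once. The notation of this appendix is local.

**Parameters.** Let $m=n-4\ge12$ and $\theta=7200$. Let $J$ be an integer, sufficiently large in terms of $m$, and put

$$L=J^{11},\quad N=J^{10},\quad\Delta=J^9,\quad M=J^7,\quad H=J^{11/2},\quad A=J^3,\quad\rho=\sqrt2M,\quad D_0=\sqrt m\,\Delta.$$

Write points as $a=(p,w)\in\mathbf R^m\times\mathbf C^2$, and put $\|a\|_1=|p|+|w|$, where $|\cdot|$ is Euclidean. Let

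$$C=\{(p,w):|p|\le N,\ |w|\le N\},\qquad U=\{\xi\in\Delta\mathbf Z^m:|\xi|\le N\}.$$

The possible solutions are the points $x_\xi=(\xi,0)$ with $\xi\in U$.

For $j\in\mathbf Z_L$ let $\gamma_j=M(e^{2\pi\mathrm ij/M},e^{2\pi\mathrm ij/L})$. Then $|\gamma_j|=\rho$, and $\ell=|\gamma_{j+1}-\gamma_j|$ is a constant in $[4,9]$. If $j$ and $j'$ have cyclic distance $\nu$, then

$$|\gamma_j-\gamma_{j'}|\ge\min\{\nu,A\}.\tag{14}$$

Indeed, the first coordinates differ by at least $4\nu$ if $\nu\le M/2$. Otherwise the second coordinates differ by at least $4M\nu/L\ge2A$. For $a=(p,w)$ put $\delta(a)=\min_j|w-\gamma_j|$.

**The quasi distance.** To each $\xi\in U$ attach a bijection $\pi_\xi:\mathbf Z_L\to\{0,\dots,L-1\}$, to be chosen in Lemma A.2. With $\chi(t)=\min\{1,\max\{t,0\}\}$, define

$$T_\xi(p)=\frac{\theta L}{\max\{|p-\xi|,D_0\}},\qquad c_\xi(p,j)=\sum_{i=0}^{j-1}\Big(\chi\big(T_\xi(p)-\pi_\xi(i)\big)-\frac{T_\xi(p)}L\Big).$$

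We have $T_\xi\le\theta J^2\le A$, and $T_\xi$ is $\theta J^{-7}$-Lipschitz. The terms $\chi(T_\xi(p)-\pi_\xi(i))$ sum to $T_\xi(p)$ over $\mathbf Z_L$, so $c_\xi$ is well defined for $j\in\mathbf Z_L$.

Each summand lies in $[-1,1]$, and a sum over an arc is a difference of two numbers in $[0,A]$. By (14),

$$|c_\xi|\le A,\qquad|c_\xi(p,j)-c_\xi(p,j')|\le|\gamma_j-\gamma_{j'}|.$$

As a function of $T_\xi(p)$, $c_\xi$ is a difference of two nondecreasing $1$-Lipschitz functions. So it is $\theta J^{-7}$-Lipschitz in $p$. Consequently the McShane extension

$$h_\xi(p,w)=\min_j\{c_\xi(p,j)+|w-\gamma_j|\}$$

equals $c_\xi(p,j)$ at $w=\gamma_j$. It is $1$-Lipschitz in $w$ and $\theta J^{-7}$-Lipschitz in $p$. Put

$$\psi_\xi(p,w)=\max\{|w|-2H,\ |p-\xi|-\Delta/4\},\qquad g_\xi=\min\{h_\xi+2\delta,\ A,\ \psi_\xi\}.$$

Then $g_\xi$ is $3$-Lipschitz for $\|\cdot\|_1$, and $-2H\le g_\xi\le A$. Moreover,

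$$\psi_\xi(p,w)\ge A\quad\text{unless }|w|<3H\text{ and }|p-\xi|<\Delta/2.\tag{15}$$

Finally, define

$$\sigma(a,z)=\max_{\xi\in U}\big(g_\xi(a)-g_\xi(z)\big)_+,$$

$$q(a,z)=\|a-z\|_1+2\min\{\|a-z\|_1,\ \delta(a)+\delta(z)\}+\sigma(a,z).$$

Each of the three terms satisfies the triangle inequality. For the second, this holds because $\delta$ is nonnegative and $1$-Lipschitz. Also

$$\|a-z\|\le q(a,z)\le6\|a-z\|_1\le9\|a-z\|.$$

So $q$ is a quasi distance satisfying P5 with $\alpha=1$, $\beta=9$, and $q\le24N$ on $C\times C$.

**The default answer.** For $a=(p,w)\in C$, fix an index $j=j(a)$ with $|w-\gamma_j|=\delta(a)$, and put $b(a)=(p,\gamma_{j+1})\in C$. Say that $\xi$ *passes* $a$ if

$$|p-\xi|\ge D_0\qquad\text{and}\qquad\pi_\xi(j)\ge T_\xi(p).$$

Write $\Theta_{a,b}(z)=q^2(a,z)-q^2(b,z)-q^2(a,b)$.

**Lemma A.1.** *Suppose that $\xi$ passes $a$, and let $b=b(a)$. For $t\in[0,1]$ and $z=(1-t)b+tx_\xi$,*

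$$\Theta_{a,b}(z)\ge\tfrac12\min\{t\|b-x_\xi\|,\ 1-t\}.$$

*Proof.* Write $z=(p',w')$, $D=|p-\xi|$, $\tau=t\rho$, $\delta=\delta(a)$ and $r=q(a,b)$. Then $J^2\rho\le D\le2N$, and

$$|p'-p|=tD,\qquad|w'|=(1-t)\rho,\qquad|w'-\gamma_{j+1}|=\delta(z)=\tau.$$

*The term $\sigma$.* For every $\zeta\in U$, (15) gives $g_\zeta(b)=h_\zeta(b)=c_\zeta(p,j+1)$. Also

$$|h_\zeta(z)-h_\zeta(b)|\le\tau+\theta J^{-7}tD\le2\tau.$$

Hence

$$g_\zeta(b)\le h_\zeta(z)+2\delta(z)\le g_\zeta(b)+4\tau.\tag{16}$$

In particular, $\sigma(z,b)\le4\tau$.

If $|w'|<3H$, then $|p'-\xi|=|w'|D/\rho\le6HN/\rho\le\Delta/8$. By (15), $\psi_\zeta(z)\ge A$ for all $\zeta\ne\xi$, whatever the value of $t$. So (16) gives $g_\zeta(z)\ge g_\zeta(b)$ for these $\zeta$, and

$$\sigma(b,z)=\big(g_\xi(b)-g_\xi(z)\big)_+.$$

This vanishes if $|w'|\ge3H$, by (15) and (16). Otherwise $\tau>\rho-3H\ge A+2H$. In both cases $\sigma(b,z)\le\tau$.

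We have $\psi_\xi(a)\ge A$ and $h_\xi(a)\ge c_\xi(p,j)-\delta$. Since $\xi$ passes $a$,

$$g_\xi(a)\ge c_\xi(p,j)=c_\xi(p,j+1)+\frac{T_\xi(p)}L=g_\xi(b)+\frac\theta D.$$

Thus $\sigma(a,z)\ge\sigma(b,z)$. If $|w'|\le H$, then $g_\xi(z)\le\psi_\xi(z)\le-A\le g_\xi(b)$, and so $\sigma(a,z)\ge\sigma(b,z)+\theta/D$.

*The three distances.* Since $\|a-z\|_1\ge tD+\delta-\tau\ge\delta+\tau$, the definition of $q$ gives

$$\begin{aligned}
r&=|w-\gamma_{j+1}|+2\delta+\sigma(a,b),\\
m_a:=q(a,z)-tD&=|w-w'|+2\delta+2\tau+\sigma(a,z),\\
m_b:=q(b,z)-tD&=3\tau+\sigma(b,z).
\end{aligned}$$

Using $\sigma(a,b)\le\sigma(a,z)+4\tau$, we get $m_a\ge r-4\tau$. Also $0\le m_b\le4\tau$.

Next, $|\gamma_j-w'|^2=\tau^2+(1-t)\ell^2$, so

$$|\gamma_j-w'|-\tau\ge\frac{(1-t)\ell^2}{2\tau+\ell}\ge\frac{4(1-t)}{1+\tau}.$$

Since $|w-w'|\ge|\gamma_j-w'|-\delta$, it follows that

$$\mu:=m_a-m_b\ge\delta+\frac{4(1-t)}{1+\tau}+\frac\theta D\,\mathbf 1_{\{|w'|\le H\}}.\tag{17}$$

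In particular $m_a^2-m_b^2-r^2\ge-r^2$. If $r\ge4\tau$, this quantity is also at least $(r-4\tau)^2-16\tau^2-r^2=-8r\tau$. If $r<4\tau$, then $r^2\le8r\tau$. Therefore

$$\Theta_{a,b}(z)=2tD\mu+m_a^2-m_b^2-r^2\ge2tD\mu-\min\{r^2,8r\tau\}.$$

*Conclusion.* We claim that $tD\mu\ge\min\{r^2,8r\tau\}$. We use (17), $tD\ge J^2\tau$ and $r\le6(\delta+9)$.

- If $\delta\ge1$, then $r\le60\delta$ and $tD\mu\ge J^2\tau\delta\ge8r\tau$.
- If $\delta<1$ and $|w'|>H$, then $r\le60$ and $1-t>H/\rho$. So $tD\mu\ge\sqrt{2J}\min\{1,\tau\}\ge\min\{r^2,8r\tau\}$.
- If $\delta<1$ and $|w'|\le H$, then $r\le60$ and $t\ge1/2$. So $tD\mu\ge t\theta\ge3600\ge r^2$.

It follows that

$$\Theta_{a,b}(z)\ge tD\mu\ge\frac{4tD(1-t)}{1+\tau}.$$

If $\tau\le1$, then $t\le1/2$ and the right side is at least $tD\ge\frac12t\|b-x_\xi\|$. If $\tau\ge1$, it is at least $1-t$. ■

**The bijections.** The following argument adapts the usual random construction of set systems with no small cover.

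**Lemma A.2.** *Let $K=\lfloor mN\ln J/(2304\,\theta)\rfloor$. The bijections $\pi_\xi$ can be chosen so that, for any $K$ points of $C$, at least two elements of $U$ pass all of them.*

*Proof.* Choose the bijections independently and uniformly at random. Constants in this proof may depend on $m$.

Given points $a_k=(p_k,w_k)$, $k=1,\dots,K$, let $j_k=j(a_k)$. Round $p_k$ coordinatewise to $\hat p_k\in\Delta\{-J,\dots,J\}^m$, so that $|p_k-\hat p_k|\le D_0/2$. Then $\xi$ passes all the $a_k$ provided that

$$|\hat p_k-\xi|\ge2D_0\quad\text{and}\quad\pi_\xi(j_k)\ge\frac{2\theta L}{|\hat p_k-\xi|}\qquad\text{for all }k.\tag{18}$$

The number of lists $(\hat p_k,j_k)_{k\le K}$ is at most $((2J+1)^mL)^K=\exp(O(J^{10}\ln^2J))$. Fix one such list.

Compare the volumes of balls with those of the cubes of side $\Delta$ centered at lattice points. This shows that $|U|$ has order $J^m$. It also shows that, for $s\ge D_0$, the proportion of $U$ within distance $s$ of any given point is at most

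$$\min\{1,(3s/N)^m\}\le\min\{1,(4s/N)^2\}.$$

Hence the mean over $\xi\in U$ of $1/\max\{|\hat p_k-\xi|,D_0\}$ is at most

$$\int_0^\infty\min\{1,(4s/N)^2\}\,\frac{ds}{s^2}=\frac8N.$$

Only $O(K)=o(|U|)$ elements of $U$ lie within $2D_0$ of some $\hat p_k$. By Markov's inequality, at least $|U|/4$ elements $\xi$ satisfy the first condition of (18) for all $k$, together with

$$\sum_k\frac1{|\hat p_k-\xi|}\le\frac{16K}N.$$

For such a $\xi$, the $k$th inequality on $\pi_\xi$ in (18) forbids $t_k$ values, where

$$t_k\le\frac{3\theta L}{|\hat p_k-\xi|}\le\frac L4.$$

For a repeated index $j_k$, keep only the strongest inequality. Now reveal the values $\pi_\xi(j_k)$ one at a time. At least $L-K\ge L/2$ values are always available, so each conditional probability of success is at least $1-2t_k/L\ge e^{-4t_k/L}$. Thus (18) holds with probability at least

$$\exp(-192\,\theta K/N)\ge J^{-m/12}.$$

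Split these elements $\xi$ into two groups, each of size at least $|U|/9$. By independence, the probability that one of the groups has no element satisfying (18) is at most

$$2\exp(-|U|J^{-m/12}/9)\le2\exp(-cJ^{11})$$

for some $c>0$, because $m\ge12$. For large $J$, the sum of these probabilities over all lists is less than $1$. ■

**Proof of Theorem 4.1.** Fix bijections as in Lemma A.2. We first treat parameters $\lambda\in[1,\bar\lambda]$, where $\bar\lambda=\lambda''/\lambda'$, and rescale at the end.

For $a,b\in C$, the function $\Theta_{a,b}$ is $864N$-Lipschitz on $C$ for the Euclidean norm. Put $\Lambda=432N\bar\lambda$. For $\xi\in U$, with $v_t=(1-t)v+tx_\xi$, define

$$f_\xi(v,u)=\min_{0\le t\le1}\Big\{\Lambda\|u-v_t\|-\tfrac14\min\{t\|v-x_\xi\|,\ 1-t\}\Big\}.$$

The expression in braces is continuous in all its variables and convex in $(u,t)$. So $f_\xi$ is continuous, and convex in $u$. Moreover,

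$$f_\xi(v,v)=0,\qquad f_\xi(v,x_\xi)\le0,\qquad f_\xi(x_\xi,u)=\Lambda\|u-x_\xi\|.$$

For $v\ne x_\xi$ and small $t>0$,

$$f_\xi(v,v_t)\le-\tfrac14\|v-v_t\|\le-\tfrac1{36}\,q(v,v_t).$$

Hence $S(f_\xi,C)=S^d(f_\xi,C)=\{x_\xi\}$, and $x_\xi$ is the only $\varepsilon'$-solution for $0\le\varepsilon'<1/36$.

Since $\Theta_{a,x_\xi}(x_\xi)=0$, the choice of $\Lambda$ gives $x_\xi\in C(a,\lambda)$ for every $a\in C$ and $\lambda\in[1,\bar\lambda]$.

Suppose that $\xi$ passes $a$, and let $b=b(a)$. By the choice of $\Lambda$ and Lemma A.1, for all $u\in C$ and $t\in[0,1]$,

$$\Lambda\|u-b_t\|+\frac\lambda2\Theta_{a,b}(u)\ge\frac\lambda2\Theta_{a,b}(b_t)\ge\tfrac14\min\{t\|b-x_\xi\|,\ 1-t\}.$$

Thus $b(a)\in C(a,\lambda)$ for the bifunction $f_\xi$.

Now run a deterministic proximal method for at most $K$ calls, answering each call at $a$ with $b(a)$. By Lemma A.2, two distinct elements of $U$ pass all its centers. All the answers are admissible for both corresponding bifunctions. The output differs from the solution of at least one of them, and for that one it is not an $\varepsilon'$-solution for any $\varepsilon'<1/36$.

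Finally, let $J$ be the largest integer with $864J^{10}<\lambda'R/\varepsilon$, and put $\vartheta=R/(24N)$. Replace $C$, $q$ and $f_\xi$ by

$$\vartheta C,\qquad\vartheta\,q(\cdot/\vartheta,\cdot/\vartheta),\qquad\lambda'\vartheta^2f_\xi(\cdot/\vartheta,\cdot/\vartheta).$$

This preserves $\alpha$ and $\beta$, gives $q\le R$, and turns the range $[1,\bar\lambda]$ into $[\lambda',\lambda'']$. An $\varepsilon$-solution of the new problem corresponds to an $\varepsilon'$-solution of the old one, with $\varepsilon'=\varepsilon/(\lambda'\vartheta)<1/36$.

For large $\lambda'R/\varepsilon$ we have $N\ge\lambda'R/(1000\varepsilon)$ and $\ln J\ge\frac1{11}\ln(\lambda'R/\varepsilon)$. Since also $m\ge3n/4$, the number $K$ is at least the bound in part (3), for an absolute constant $c_0$. ■
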